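# Overload Guarantees for the Network Flow Problem Under Cycle Constraints in Congested Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies minimum-cost flows in a lossless network in which each flow is a nonlinear function of a difference of nodal variables. Zholbaryssov and Domínguez-García showed that an entropy-like penalty enforces the resulting cycle constraints, provided that no flow limit on a cycle is binding. We remove this hypothesis at the price of an overload, i.e., an additive excess of the nodal differences over their limits, which we bound in advance. The balance equations, injection limits and cycle constraints hold exactly, and the cost exceeds the optimum by at most a prescribed $\eta>0$. First, a single convex problem achieves overload at most $2\omega L$ on every network, where $L$ is the length of a longest cycle and $\omega$ measures the nonlinearity of the flow law. Second, for a fixed, efficiently computable flow law satisfying a Hölder condition, and bounded limits on the nodal differences, overload at most $\varepsilon$ is achieved in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$ on networks of bounded width. These include all networks of bounded treewidth and all networks with boundedly many dispatchable nodes. Third, for every such law that is nonlinear within the limits and every $a<1$, achieving overload $n^a$ on planar networks with $n$ nodes is NP-hard.**

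## I. Introduction

In electric power, water and natural gas networks, an operator chooses the nodal injections, and physical laws then determine the flows. The flow on a link is an increasing function of the difference between two nodal variables, and these differences sum to zero around every cycle. Finding the cheapest injections that respect the flow limits is therefore a network flow problem (NFP) with non-convex cycle constraints.

Zholbaryssov and Domínguez-García [1] replace these constraints by an entropy-like penalty. Their main result [1, Proposition 1 and Lemma 3] gives a feasible, nearly optimal point when the solutions of both the original and the penalized problem stay away from the flow limits on all cycles. Bent, Bienstock and Chertkov [2] had analyzed a related penalty for power networks under a similar condition. Neither result covers congested networks. The convex inner approximations in [1] are stated for networks in which each edge lies on at most two fundamental cycles, and carry no bound on their accuracy.

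For *given* injections, solvability conditions and error bounds are developed in [3]–[7]. Flow maximization with one source and one sink is solved in [8]. The closest algorithmic result is that of Bienstock and Muñoz [9], who approximate polynomial optimization problems on networks of bounded treewidth; see also [10]. Their solutions may violate each constraint by $\varepsilon$ times the norm of its coefficients. A balance error of that size can exceed the whole capacity of a weak link, and shrinking $\varepsilon$ to compensate gives a pseudo-polynomial running time. On the negative side, feasibility is strongly NP-hard for the sine law [11], maximizing a pressure difference in a gas network is NP-hard [12], and power flow problems with discrete demands are hard to approximate even with relaxed limits [13].

We obtain three results, none of which assumes that the limits are slack. In Proposition 1, we add linear constraints to the penalized problem. Its minimizer then satisfies the cycle constraints on every network, with an explicit bound on the overload.

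In Proposition 2, our main result, we reduce the overload to any $\varepsilon>0$. Under the computational assumptions of Section II-D, and for bounded limits on the nodal differences, this takes polynomial time on networks of bounded width. In contrast to [9], only the flow limits are relaxed, and the link weights and the cost accuracy enter the running time only through their bit lengths. The flow law need not be polynomial, and the treewidth need not be bounded.

In Proposition 3, we show that the linear growth of the overload in Proposition 1 cannot be replaced by $n^a$ with $a<1$, unless P = NP. This holds on planar networks, for every law that satisfies our assumptions and is nonlinear within the limits. As a consequence, we determine the minor-closed classes of graphs on which small overload can be achieved in polynomial time.

Several of our tools are borrowed. The variational principle for nonlinear networks goes back to Duffin [14]. Comparing two flows along a cycle is a standard step in uniqueness and proximity proofs; see, e.g., [15]. Enclosing a flow law in a convex envelope is common in power systems [16], and projections onto the cut and cycle spaces are central to [4]–[6]. We also use list trimming [17], a rank property of the kind surveyed in [18], the idea of a subnetwork with two operating modes [11], and a linear analogue of the planar crossover for Boolean circuits [19].

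Our results are worst-case guarantees. The exponent in Proposition 2 is large, and we report no simulations.

## II. Preliminaries

In this section, we fix notation, formulate the problem and define the overload.

### A. Graph-Theoretic Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n$ nodes and $\ell$ arbitrarily oriented edges, and let $M$ be its node-to-edge incidence matrix. Let $\mathcal Z$ be the set of edges that lie on a cycle; the other edges are *bridges*. Let $L\le n$ be the length of a longest cycle, with $L=0$ for a tree.

For $x\in\mathbb R^\ell$ and an oriented cycle $\mathcal C$, we write $x_{\mathcal C}$ for the sum of the $\pm x_e$ over $\mathcal C$, with the plus sign when the two orientations agree. All these sums vanish if and only if $x=M^\top\theta$ for some $\theta$. The norm $\|\cdot\|$ is Euclidean.

A *tree decomposition* is a tree of node sets, called bags, such that every edge has both ends in some bag and the bags containing any given node form a subtree. The *treewidth* is the least possible size of a largest bag, minus one.

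### B. Network Flow Problem Formulation

The *flow law* $g:\mathbb R\to\mathbb R$ is an odd, continuous, increasing bijection, and $h:=g^{-1}$. Edge $e$ has a weight $\gamma_e>0$ and a flow limit $\overline f_e\ge0$, and $\Gamma:=\operatorname{diag}(\gamma)$. We call
$$y_e(f):=h(f_e/\gamma_e)$$
the *drop* on $e$; it is the difference of nodal variables needed to carry $f_e$. We set $\phi_e:=h(\overline f_e/\gamma_e)$ and $Y:=\max_e\overline f_e/\gamma_e$. The case treated in [1] is that of a *common limit*, $\phi_e=\phi:=h(Y)$ for all $e$.

For continuous convex costs $F_i$, the problem is
$$\mathbf{P1}:\ \min_{u,f}\ F(u):=\sum_{i\in\mathcal V}F_i(u_i)$$
$$\text{subject to }\ u=Mf,\quad \underline u\le u\le\overline u,\quad -\overline f\le f\le\overline f, \tag{1}$$
$$y_{\mathcal C}(f)=0\ \text{ for every cycle }\mathcal C. \tag{2}$$
Its optimal value is denoted by $F^*$, with $F^*=\infty$ if P1 is infeasible. Node $i$ is *dispatchable* if $\underline u_i<\overline u_i$. A vector $u$ is *admissible* if $\underline u\le u\le\overline u$ and $\sum_iu_i=0$.

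### C. Entropy-Like Function and Overload

We use the entropy-like function of [1], without its barrier terms:
$$H(f):=-\sum_{e\in\mathcal Z}\int_0^{f_e}h(t/\gamma_e)\,dt\le0 .$$
The next fact is well known [1], [2], [14].

**Lemma 1.** If $\sum_iu_i=0$, then exactly one flow $f(u)$ satisfies $Mf=u$ and (2). It is the unique maximizer of $H$ subject to $Mf=u$.

*Proof.* The flows on bridges are determined by $u$, and $-H$ is strictly convex and coercive in the other flows. Since the cycles span $\ker M$, the stationarity conditions are exactly (2). □

The *overload* of an admissible $u$ is
$$\operatorname{ov}(u):=\max_e\big(|y_e(f(u))|-\phi_e\big).$$
The feasible points of P1 are the pairs $(u,f(u))$ with $u$ admissible and $\operatorname{ov}(u)\le0$. Our algorithms return $u$. The flow $f(u)$, which is usually irrational, is then specified by Lemma 1.

The following estimates do not depend on the weights.

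**Lemma 2.** (a) Suppose that $Mf=Mp$ and $f_e\ne p_e$. Then $e$ lies on an oriented cycle $\mathcal C$ along which $f$ exceeds $p$ on every edge, and
$$|y_e(f)-y_e(p)|\le y_{\mathcal C}(f)-y_{\mathcal C}(p). \tag{3}$$

(b) If $\|y(p)-M^\top\theta\|_\infty\le\nu$ for some $\theta$, then $\|y(f(Mp))-y(p)\|_\infty\le L\nu$.

*Proof.* Orient the support of the circulation $f-p$ so that the circulation is positive. Every edge of the support then lies on a directed cycle. Since $h$ is odd and increasing, each edge of such a cycle contributes a positive term to the right-hand side of (3). This proves (a).

For (b), apply (a) with $f=f(Mp)$, and use $y_{\mathcal C}(f)=0$ and $|y_{\mathcal C}(p)|\le L\nu$. □

### D. Computational Assumptions and Application Examples

The following assumptions are used only in statements about running time.

**Assumption 1.** The law $g$ is fixed. Both $g$ and $h$ can be evaluated at rational points to $t$ binary digits in time polynomial in $t$ and the length of the argument. There is an integer $\kappa\ge1$ such that, for all $S\ge2$ and $x,x'\in[-S,S]$,
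$$|g(x)-g(x')|+|h(x)-h(x')|\le S^\kappa|x-x'|^{1/\kappa}. \tag{4}$$

**Assumption 2.** The data $\gamma,\overline f,\underline u,\overline u$ are rational. Each $F_i$ takes rational values at rational points, computable in polynomial time. A common Lipschitz constant $\Lambda$ of the $F_i$ on $[\underline u_i,\overline u_i]$ is part of the input.

Assumption 2 covers convex quadratic and piecewise-linear costs with rational coefficients. Assumption 1 covers the water and gas laws $g(x)=\operatorname{sgn}(x)|x|^{1/\beta}$ with rational $\beta>1$.

It also covers the sine law of lossless power networks, continued with slope one outside $[-\pi/2,\pi/2]$. This continuation plays no role for a solution whose drops lie in $[-\pi/2,\pi/2]$. As in [1], the nodal variables are real numbers, so states with nonzero winding are not considered.

## III. An Entropy-Like Penalty for Congested Networks

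In this section, we formulate a convex problem whose minimizer always satisfies the cycle constraints. A binding limit on $f$ would add a multiplier to the stationarity conditions and destroy (2). We therefore impose the limits on an auxiliary flow $p$ with the same injections.

Let $c\ge0$ and $\omega\ge0$ satisfy
$$|h(t)-ct|\le\omega\quad\text{for }|t|\le Y. \tag{5}$$
For $\rho\ge0$, consider the linearly constrained convex problem
$$\mathbf{P2}:\ \min_{u,f,p,\theta}\ F(u)-\rho H(f)$$
$$\text{subject to }\ u=Mf=Mp,\quad \underline u\le u\le\overline u,\quad -\overline f\le p\le\overline f,$$
$$\|c\,\Gamma^{-1}p-M^\top\theta\|_\infty\le\omega. \tag{6}$$

**Proposition 1.** Every feasible point of P2 satisfies
$$\operatorname{ov}(u)\le2\omega L. \tag{7}$$
If P1 is feasible, then P2 has a minimizer, and every minimizer satisfies $F(u)\le F^*+\rho|H(\overline f)|$. If $\rho>0$, the flow $f$ of every minimizer satisfies the cycle constraints (2).

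*Proof.* By (5) and (6), $\|y(p)-M^\top\theta\|_\infty\le2\omega$. Since $|y_e(p)|\le\phi_e$, Lemma 2(b) gives (7).

Let $(u^*,f^*)$ solve P1, with $y(f^*)=M^\top\theta^*$. By (5), the point $(u^*,f^*,f^*,\theta^*)$ is feasible for P2. The feasible pairs $(u,f)$ form a polyhedron on which the objective is coercive, so a minimizer exists. It satisfies
$$F(u)\le F(u)-\rho H(f)\le F^*-\rho H(f^*)\le F^*+\rho|H(\overline f)|.$$

Finally, $Mf=u$ is the only constraint on $f$. For $\rho>0$, Lemma 1 therefore gives $f=f(u)$. □

*Remark 1.* If the minimizer of the penalized problem in [1] meets the non-binding hypothesis made there, then it is feasible for P2 with $p=f$. The two objectives have the same gradient at that point, so it also solves P2. Thus, nothing is lost in the uncongested case.

*Remark 2.* If $\phi_e\ge2\omega L$ for all $e$, lowering each $\phi_e$ by $2\omega L$ in P2 gives a convex inner approximation of the feasible injections of P1, for any topology.

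*Remark 3.* For the sine law with a common limit $\phi\le\pi/2$, we may take $c=1$ and $\omega=\phi^3/6$. The drops are then at most $\phi+L\phi^3/3$ in absolute value. This is less than $\pi/2$ whenever $\phi\le n^{-1/3}$.

## IV. Arbitrarily Small Overload in Networks of Bounded Width

Here, we state and prove the main result. We rescale the variables by their feasible ranges, find by dynamic programming a point that nearly satisfies the balance and cycle constraints, and then correct that point.

### A. Width of a Network

Collect the dispatchable injections and all flows in a vector $z$, which has at most $m:=n+\ell$ coordinates. Write (1) as
$$z\in K:=\{z: Az=b,\ z_j\in B_j\text{ for all }j\},$$
where $A$ has one row per node and the $B_j$ are intervals. For a set $J$ of coordinates, let $\partial J$ be the set of nodes whose row of $A$ has nonzero entries both in $J$ and in its complement $J^c$.

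A *decomposition* is a rooted binary tree whose leaves partition the coordinates, each leaf being a single injection or an arbitrary nonempty set of edges. With each tree vertex we associate the union $J$ of the leaves below it. The *width* is the least $w\ge1$ such that $|\partial J|\le w$ for all these sets. There are three basic examples.

1. A network of treewidth $t$ has a decomposition of width at most $t+1$. Attach each coordinate as a leaf to a bag containing its node or its two ends, and duplicate bags to make the tree binary. Each $\partial J$ then lies in one bag. For fixed $t$, this takes polynomial time [20].
2. Any network with $d\ge1$ dispatchable nodes has a decomposition of width at most $d$: put all edges in one leaf.
3. The bound in the first example persists if we attach any number of arbitrary subnetworks with fixed injections, each at nodes of a single bag. The edges of each subnetwork form one leaf.

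The first example includes the networks of [1, Proposition 5], in which each edge lies on at most two fundamental cycles. By MacLane's theorem [21], the fundamental cycles of each block then bound the inner faces of a plane embedding. Each of them has its non-tree edge on the outer face. Hence each block is 2-outerplanar and has treewidth at most five [22].

**Proposition 2.** Under Assumptions 1 and 2, there is a deterministic algorithm that, given a decomposition of width $w$ and rational $\varepsilon,\eta\in(0,1)$, either correctly reports that P1 is infeasible or returns a rational admissible $u$ with
$$\operatorname{ov}(u)\le\varepsilon,\qquad F(u)\le F^*+\eta. \tag{8}$$
The flow $f(u)$ respects the limit of every bridge. The running time is $(n(1+Y)/\varepsilon)^{O(w)}$ times a polynomial in the input length and $\log(1/\eta)$. The implied constants depend only on $g$ and on the evaluation times in Assumption 2.

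### B. Two Lemmas on Orthogonal Projections

**Lemma 3.** Let $P$ be the orthogonal projection onto the row space of a matrix $E$. If at most $w$ rows of $E$ have nonzero entries both in $J$ and in $J^c$, then the block $P_{J^c,J}$ has rank at most $w$.

*Proof.* For $v$ supported on $J$, write $Pv=E^\top\lambda$ with $\lambda=(EE^\top)^+Ev$. Suppose that $\lambda$ vanishes on the shared rows; this imposes at most $w$ linear conditions on $v$. Then $Pv=v_1+v_2$, where $v_1$ and $v_2$ both lie in the row space and are supported on $J$ and $J^c$, respectively. Hence
$$\|v_2\|^2=v_2^\top Pv=v_2^\top v=0.$$
Thus, the kernel of $P_{J^c,J}$ has codimension at most $w$. □

**Lemma 4.** Let $Q$ be a rational orthogonal projection on $\mathbb R^d$. Consider a rooted binary tree whose leaves partition the coordinates, such that $\operatorname{rank}Q_{J^c,J}\le k$ for the set $J$ of every tree vertex, where $k\ge1$. At each leaf, let a list of rational vectors be given, with rational costs and entries in $[-U,U]$, where $U\ge1$ is an integer. A *selection* concatenates one vector from each list, and its cost is the sum of their costs.

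For rational $\zeta\in(0,1)$, one can compute a family of selections such that every selection $v$ is matched by a member $v'$ of no greater cost with
$$\|Qv'\|^2\le\|Qv\|^2+\zeta.$$
The time is $(2dU/\zeta)^{O(k)}$ times a polynomial in the input length.

*Proof.* Put $S:=dU$ and $\zeta':=\zeta/(6dS)$. The *signature* of a partial selection $v$ on $J$ is
$$\big(v^\top Q_{J,J}v,\ Q_{J^c,J}v\big).$$
It has norm at most $2S^2$ and lies in a subspace of dimension at most $k+1$.

Process the tree from the leaves upward. The candidates at a leaf are its list. The candidates at any other vertex are the concatenations of the vectors kept at its two children. Scan the candidates in order of nondecreasing cost, and keep a candidate unless its signature is within $\zeta'$ of the signature of one already kept. By a volume comparison, at most $(1+4S^2/\zeta')^{k+1}$ candidates are kept, which gives the time bound. Output those kept at the root.

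Now take any selection $v$ and visit the tree vertices in the same order. At each vertex, the current restriction $v_J$ is a candidate. Replace it by a kept vector of no greater cost whose signature is within $\zeta'$. Since
$$\|Qv\|^2=v_J^\top Q_{J,J}v_J+2v_{J^c}^\top Q_{J^c,J}v_J+v_{J^c}^\top Q_{J^c,J^c}v_{J^c},$$
this changes $\|Qv\|^2$ by at most $(1+2S)\zeta'\le\zeta/(2d)$. The tree has fewer than $2d$ vertices, and the result follows. □

### C. Localizing the Cost

If $K$ is empty, so is the feasible set of P1. Assume that $K\neq\emptyset$. When P1 is feasible, fix an optimal solution $z^*$, which is used only in the analysis.

Choose a rational $\Delta>0$ such that $n\Lambda\Delta\le\eta/2$ and all bounds in (1) are integer multiples of $\Delta$. Let $\tilde F_i$ be the piecewise-linear interpolant of $F_i$ on $\Delta\mathbb Z$, and set $\tilde F_j=0$ for edges. The total interpolated cost satisfies
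$$F\le\tilde F\le F+\eta/2. \tag{9}$$

After adding a node that supplies the injections and dividing by $\Delta$, minimizing $\tilde F$ over $K$ becomes a convex-cost flow problem with integer bounds and breakpoints. Capacity scaling [23, Section 14.5] computes an optimal flow $z^0$ and optimal node potentials $\lambda$ in polynomial time. With the potential of the added node set to zero, optimality means that
$$D_j(t):=\tilde F_j(t)-\tilde F_j(z^0_j)-(A^\top\lambda)_j(t-z_j^0)\ge0\quad\text{for }t\in B_j .$$
Put $D(z):=\sum_jD_j(z_j)$. Then
$$\tilde F(z)=\tilde F(z^0)+D(z)\quad\text{for }z\in K. \tag{10}$$

The rest of the algorithm is run for each $T=\eta,2\eta,4\eta,\dots$, up to the first value that is at least $\Lambda\sum_i(\overline u_i-\underline u_i)$. We call $T$ *correct* if P1 is feasible and $T$ is the least of these values with $T\ge D(z^*)$. By (10), a correct value exists whenever P1 is feasible, and it satisfies
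$$T\le\max\{\eta,\,2D(z^*)\}. \tag{11}$$

Fix $T$. The intervals $\{t\in B_j:D_j(t)\le T\}$ have rational endpoints, which we find by bisection over the breakpoints. Let $K_T$ be the set of points of $K$ whose coordinates lie in these intervals. It contains $z^0$, and it contains $z^*$ if $T$ is correct.

By linear programming, compute the range $I_j$ of each coordinate over $K_T$, together with points of $K_T$ attaining its two endpoints. Let $r_j$ be the length of $I_j$, and let $z^c$ be the average of all these points. Then $z^c\in K_T$, and
$$\big[z^c_j-r_j/(2m),\ z^c_j+r_j/(2m)\big]\subseteq I_j. \tag{12}$$

We now use scaled variables $\xi$, with
$$z=z^0+R\xi,\qquad R:=\operatorname{diag}(r),$$
and write $y_e(\xi)$ for the drops of $z^0+R\xi$. If $T$ is correct, then $z^*=z^0+R\xi^*$ for some $\xi^*$ with $\|\xi^*\|_\infty\le1$ and $AR\xi^*=0$.

For an edge, $r_e\le2Y\gamma_e$. Hence $|\xi_e|\le2$ implies $|z_e/\gamma_e|\le5Y$, and (4) gives, for $|\xi_e|,|\xi'_e|\le2$,
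$$|y_e(\xi)-y_e(\xi')|\le\chi(|\xi_e-\xi_e'|),\qquad \chi(s):=(5Y+2)^{\kappa+1}s^{1/\kappa}. \tag{13}$$

### D. Candidate Flows at the Leaves

For a leaf $J$, let $(AR)_J$ consist of the columns of $AR$ in $J$, and let $P_J$ be the orthogonal projection onto its row space. The *cost* of $\xi_J\in\mathbb R^J$ is $\sum_{j\in J}D_j(z_j^0+r_j\xi_j)$.

**Lemma 5.** Let $\delta\in(0,1)$ be rational. For each leaf $J$, one can compute a list of rational vectors $\xi_J$ with $\|\xi_J\|_\infty\le2$ and $z^0_j+r_j\xi_j\in I_j$ for $j\in J$, with the following property. If $T$ is correct, some listed vector costs no more than $\xi^*_J$ and satisfies
$$\|P_J(\xi_J-\xi_J^*)\|\le\delta,\qquad |y_e(\xi)-y_e(\xi^*)|\le\delta\ \text{ for all edges }e\in J. \tag{14}$$
The time is $(m(1+Y)/\delta)^{O(w)}$ times a polynomial in the input length and $\log(1/\eta)$.

*Proof.* Put $\nu:=\delta/(7m)$. Choose a rational $s\le\delta$ with $\chi(s)\le\nu$ and with $1/s$ polynomial in $m(1+Y)/\delta$.

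If $AR\xi=0$, then $(AR)_J\xi_J$ vanishes outside $\partial J$. Since $P_J\xi_J$ is a linear function of this vector, the space
$$W:=\{P_J\xi_J:AR\xi=0\}$$
has dimension at most $w$. A grid in a rational orthogonal basis of $W$, scaled to lengths in $[1/2,1]$, gives $(m/s)^{O(w)}$ points $v$ such that every point of $W$ of norm at most $m$ is within $s/(2m)$ of one of them. For each $v$, define the polytope
$$\mathcal P_v:=\{\xi_J:\ \|\xi_J\|_\infty\le2,\ \|P_J\xi_J-v\|_\infty\le s/(2m)\}.$$
The images under $P_J$ of any two points of $\mathcal P_v$ are within Euclidean distance $s$.

By Assumption 1, we can construct a nondecreasing step function $\tilde h$ with rational breakpoints and values such that $|\tilde h-h|\le\nu$ on $[-5Y,5Y]$. Its number of steps is polynomial in $(1+Y)/\nu$. For each nonempty $\mathcal P_v$, we do the following.

1. Find $\xi'_J\in\mathcal P_v$ minimizing $\sum_{e\in J}\int_0^{z^0_e+r_e\xi_e}\tilde h(t/\gamma_e)\,dt$.
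2. For each edge $e\in J$, compute a rational interval that contains all flows whose drop is within $3m\nu$ of $y_e(\xi')$, and only flows whose drop is within $4m\nu$ of it.
3. Minimize the cost over the points of $\mathcal P_v$ for which every $z^0_j+r_j\xi_j$ lies in $I_j$ and, for edges, in the interval from step 2. List a minimizer if there is one.

If $J$ is a single injection, steps 1 and 2 are omitted. Step 1 is a linear program, and step 2 is possible by Assumption 1. Step 3 is a linear program whose inequalities, one for each linear piece of each $D_j$, have polynomial length and can be separated in polynomial time. Such programs are solvable exactly in polynomial time [24, Chapter 6].

Let $T$ be correct, and choose $v$ with $\xi_J^*\in\mathcal P_v$. We claim that
$$|y_e(\xi')-y_e(\xi^*)|\le3m\nu\quad\text{for all edges }e\in J. \tag{15}$$
Put $\xi''_J:=\xi^*_J+P_J(\xi_J'-\xi^*_J)$. Then $P_J\xi''_J=P_J\xi'_J$ and $\|\xi_J''-\xi_J^*\|\le s$. Hence $\xi''_J\in\mathcal P_v$, and $|y_e(\xi'')-y_e(\xi^*)|\le\nu$ by (13). Moreover, the flows $f'$ and $f''$ on $J$ that correspond to $\xi_J'$ and $\xi_J''$ differ by a circulation.

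If $f'_e=f''_e$, then (15) is immediate. Otherwise, take the cycle $\mathcal C\subseteq J$ given by Lemma 2(a). Reducing $f'$ slightly along $\mathcal C$ moves each affected coordinate toward that of $\xi''_J$ and leaves $P_J\xi'_J$ unchanged. It therefore keeps us in $\mathcal P_v$, and optimality in step 1 gives $y_{\mathcal C}(f')\le n\nu$. Since $z^*$ satisfies (2), we also have $y_{\mathcal C}(f'')\ge-n\nu$. By (3), $|y_e(\xi')-y_e(\xi'')|\le2n\nu$, and (15) follows.

Thus, $\xi^*_J$ is feasible in step 3. The listed minimizer costs no more, and it satisfies (14) because $s\le\delta$ and $4m\nu+3m\nu=\delta$. □

### E. Proof of Proposition 2

Choose a rational $\alpha\in(0,1/2]$ such that $\chi(2\alpha)+\alpha\le\varepsilon/n$, with $1/\alpha$ polynomial in $n(1+Y)/\varepsilon$. Set
$$\sigma:=\frac{\alpha}{2m},\qquad\delta:=\frac{\sigma}{6m^2}.$$
For each $T$, compute the lists of Lemma 5. To each listed vector, append rational numbers $x_e$, one for each edge of its leaf, with $|x_e-y_e(\xi)|\le\delta$. By (4), these numbers are bounded by a polynomial in $1+Y$.

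Let $Q_1$ and $Q_2$ be the orthogonal projections onto the row space of $AR$ and onto $\ker M$, respectively. Both are rational and computable in polynomial time. Apply Lemma 3 to $AR$ and to $M$, noting that $I-Q_2$ projects onto the row space of $M$. It shows that $Q=\operatorname{diag}(Q_1,Q_2)$ satisfies the hypothesis of Lemma 4 with $k=2w$.

Apply Lemma 4 with $\zeta=m\delta^2$. From the resulting family, take a cheapest selection $(\xi,x)$ with
$$\|Q_1\xi\|^2+\|Q_2x\|^2\le6m\delta^2. \tag{16}$$
If there is none, this value of $T$ produces no output. Otherwise, put $\hat z:=z^0+R\xi$.

Suppose that $T$ is correct, and consider the selection formed by the vectors singled out in Lemma 5. Each vector $(I-P_J)(\xi_J-\xi^*_J)$, extended by zero, lies in $\ker AR$, and so does $\xi^*$. Hence this selection has $\|Q_1\xi\|^2\le m\delta^2$. Since $Q_2y(\xi^*)=0$, it also has $\|Q_2x\|^2\le4m\delta^2$. By Lemma 4, the family therefore contains a selection satisfying (16), and the one we take satisfies
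$$D(\hat z)\le D(z^*). \tag{17}$$

For any $T$ for which $\hat z$ is defined, we restore the balance equations by setting
$$z:=(1-\alpha-\sigma)(\hat z-RQ_1\xi)+\sigma z^c+\alpha z^0 .$$
Since $AR(I-Q_1)=0$, we have $Az=b$. We can also write
$$z=(1-\alpha-\sigma)\hat z+\sigma z'+\alpha z^0,\qquad z':=z^c-\frac{1-\alpha-\sigma}{\sigma}RQ_1\xi. \tag{18}$$
By (16), $\|Q_1\xi\|_\infty\le3m\delta=\sigma/(2m)$, so (12) gives $z'_j\in I_j$ for all $j$. Thus, (18) is a convex combination of points of $\prod_jI_j$, and $z\in K$.

Let $u$ and $p$ be the injections and flows of $z$. By (18), $|z_j-\hat z_j|\le2\alpha r_j$. Writing $x-Q_2x=M^\top\theta$, we obtain from (13) and (16) that
$$\|y(p)-M^\top\theta\|_\infty\le\chi(2\alpha)+\delta+3m\delta\le\varepsilon/n .$$
Since $p$ respects the flow limits, Lemma 2(b) gives $\operatorname{ov}(u)\le\varepsilon$. On bridges, $f(u)$ equals $p$.

If $T$ is correct, convexity together with (17), (18) and (11) gives
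$$D(z)\le(1-\alpha)D(z^*)+\sigma mT=D(z^*)+\alpha\big(T/2-D(z^*)\big)\le D(z^*)+\eta/2 .$$
By (9) and (10), $F(u)\le F^*+\eta$.

The algorithm returns the cheapest $u$ found over all $T$. If none is found, no $T$ is correct, and it reports that P1 is infeasible. There are polynomially many values of $T$, and $1/\delta$ is polynomial in $n(1+Y)/\varepsilon$. Lemmas 4 and 5 now give the running time. □

### F. Exactly Feasible Solutions

**Corollary 1.** In the setting of Proposition 2, let $\varepsilon_0\in(0,1)$ be rational. Suppose that P1 remains feasible, with optimal value $F^*_0$, when $\overline f_e$ is replaced by $\overline f_e-\varepsilon_0\gamma_e$ for all $e\in\mathcal Z$. Then one can compute an admissible $u$ with $\operatorname{ov}(u)\le0$ and $F(u)\le F_0^*+\eta$. The time bound is that of Proposition 2, with $\varepsilon_0$ in place of $\varepsilon$.

*Proof.* By (4), there is an $\varepsilon$, with $1/\varepsilon$ polynomial in $(2+Y)/\varepsilon_0$, such that $g(x+\varepsilon)-g(x)\le\varepsilon_0$ on $[0,h(Y)]$. Apply Proposition 2 to the lowered limits with this $\varepsilon$. □

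If some optimal solution of P1 has the margin assumed in [1, Proposition 1], then $F_0^*=F^*$. No hypothesis on the computed solution is needed.

**Corollary 2.** In the setting of Proposition 2, let $g$ be a water or gas law with a common limit $\phi>0$, and suppose that $\underline u\le0\le\overline u$. Then one can compute an admissible $u$ with $\operatorname{ov}(u)\le0$ and
$$F(0)-F(u)\ge(1-\varepsilon)(F(0)-F^*)-\eta,$$
in time $(n/\varepsilon)^{O(w)}$ times a polynomial in the input length and $\log(1/\eta)$.

*Proof.* By homogeneity, $f(tu)=tf(u)$ for $t>0$, and $f(u)$ is unchanged when all weights are scaled equally. We may thus assume that $Y=1$. The output $u'$ of Proposition 2 then has $|f_e(u')|\le(1+\varepsilon)\overline f_e$. Take $u=u'/(1+\varepsilon)$ and use the convexity of $F$. □

## V. Limits of Polynomial-Time Methods

In this section, we prove lower bounds that complement Propositions 1 and 2. They concern feasibility alone, so they hold for any costs.

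**Proposition 3.** Let $g$ satisfy Assumption 1.

(a) Fix a rational $Y>0$ such that $g$ is not linear on $[0,\phi]$, where $\phi=h(Y)$, and fix $a\in(0,1)$. On planar networks with common limit $\phi$, it is NP-hard to distinguish feasible instances of P1 from instances in which every admissible $u$ has $\operatorname{ov}(u)>n^a$.

(b) Let $g$ be the sine law, and fix $a\in(0,1/3)$. On planar networks with a common limit $\phi\le n^{-a}$, it is NP-hard to distinguish feasible instances from instances in which every admissible $u$ produces a drop of absolute value greater than $\pi/2$.

(c) Suppose that $g''$ exists and is continuous and nonzero near some positive point. Unless P = NP, no algorithm gives the guarantee of Proposition 2 in time polynomial in the input length and $\log(1/\varepsilon)$. This holds for networks of treewidth at most five, with fixed $Y$ and edge-dependent limits $\phi_e$.

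For fixed $Y$, the bound (7) is $O(n)$, so part (a) shows that its exponent is optimal unless P = NP. Part (b) shows the same for the exponent $1/3$ in Remark 3.

### A. A Planar System of Relations

A *relation* is a condition $\sum_jg(V_j-V_0)\in I$, with one, two or three terms, where the $V_j$ and $V_0$ are distinct real variables and $I$ is a compact interval or a point.

We use rational numbers $0<r'<r\le\mu$ with $\mu+r\le\phi$, and a number $c_0>0$. With $d(s):=g(\mu+s)+g(\mu-s)-2g(\mu)$, we require that
$$|d(s)-d(r)|\ge c_0\quad\text{for }|s|\le r', \tag{19}$$
$$g(\mu+r)+2g(\mu-r)\ge3g(\mu-r')+c_0. \tag{20}$$
These parameters are chosen in Section V-C.

Take a 3-SAT formula with three distinct variables in each clause. Introduce real variables $O$ and $C$, and real variables $X_j,\overline X_j$ for the two literals of each Boolean variable. Impose
$$g(C-O)=g(\mu), \tag{21}$$
$$g(X_j-C)+g(\overline X_j-C)=0, \tag{22}$$
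$$g(X_j-O)+g(\overline X_j-O)=g(\mu+r)+g(\mu-r), \tag{23}$$
and, for each clause, with $V$ ranging over its literals,
$$\sum_Vg(V-O)\in[\,g(\mu+r)+2g(\mu-r),\ 3Y\,]. \tag{24}$$
A satisfying assignment gives a solution with values in $[0,\phi]$: set $O=0$ and $C=\mu$, and give true and false literals the values $\mu+r$ and $\mu-r$.

Draw the variable–relation incidence graph in the plane with polynomially many crossings, each involving two edges. At each crossing, place a new variable $V_0$, and place copies $V_1,\dots,V_4$ in cyclic order on the four half-edges. In three of the four quadrants, add the relations
$$g(V_i-V_0)+g(V_{i+1}-V_0)=0,\qquad i=1,2,3. \tag{25}$$
They state that $V_i+V_{i+1}=2V_0$, and hence force $V_3=V_1$ and $V_4=V_2$.

Follow each crossed edge from its variable to its relation. Use relations $g(V-V')=0$ to join the variable to the first copy, and the exit copy of each crossing to the entry copy of the next. In the original relation, replace the variable by the last copy.

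The new system has a connected planar incidence graph. The solution above extends to it with values in $[0,\phi]$. Let $N$ be its number of relations.

### B. The Network

Fix an integer $k\ge1$ and a rational $\sigma>0$. Create one node for each variable and one for each relation. For a relation $\sum_jg(V_j-V_0)\in I$, do the following.

- Join each $V_j$, $j\ge1$, to the relation node by a path of $k$ edges of weight one. The interior nodes have injection zero.
- Join $V_0$ to the relation node by a single *sensing edge* of weight $\sigma$.
- Restrict the injection of the relation node to $-\tilde I$, where $\tilde I\supseteq I$ has rational endpoints within $\sigma$ of those of $I$.

Set $\overline f=Y\gamma$, and allow each variable node any injection of absolute value at most $\sum_e\overline f_e$. The network is a subdivision of the incidence graph, so it is planar. It has $n\le5Nk$ nodes.

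**Lemma 6.** Suppose that $k\ge\max\{2,\mu\}$, that $1/k\le\tau\le\min\{1,c_0/5\}$, and that
$$|g(x')-g(x)|\le c_0/5\quad\text{whenever }x\in[0,\phi],\ |x'-x|\le38N\tau. \tag{26}$$
Let $\sigma=k^{-q}$, where $q$ is a sufficiently large integer depending only on $\kappa$. If the formula is satisfiable, then P1 is feasible. Conversely, if some admissible $u$ has $\|y(f(u))\|_\infty\le k\tau$, then the formula is satisfiable.

*Proof.* Take a solution of the system with values in $[0,\phi]$. Set $\theta=kV$ at each variable node $V$ and $\theta=kV_0$ at each relation node, and interpolate linearly along the paths. The sensing edges have drop zero, and the path edges have drops $V_j-V_0\in[-\phi,\phi]$. Each relation node has injection $-\sum_jg(V_j-V_0)$. Thus, P1 is feasible.

For the converse, write $y(f(u))=M^\top\theta$, normalized so that $\theta$ vanishes at $O$. Give each variable the value of $\theta/k$ at its node. Consider a relation, and let $Z$ be the value of $\theta/k$ at its node. The sensing edge gives $|Z-V_0|\le\tau$. All edges of the path from $V_j$ carry the same flow, so they have the same drop $V_j-Z\in[-k,k]$. By (4), $g(k)\le k^{\kappa+1}$. The balance equation at the relation node therefore gives
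$$\operatorname{dist}\Big(\sum_jg(V_j-Z),\ I\Big)\le\zeta:=2\sigma k^{\kappa+1}. \tag{27}$$

Choose $q$ so that $k^{\kappa(\kappa+1)}\zeta^{1/\kappa}\le1/k$. Then $\zeta\le\tau$. Also, by (4) for $h$, two points of $[-k,k]$ whose images under $g$ differ by at most $\zeta$ are within $\tau$ of each other.

It follows that each relation $g(V-V')=0$ gives $|V-V'|\le2\tau$, and each relation (25) gives $|V_i+V_{i+1}-2V_0|\le3\tau$. Hence every copy is within $3N\tau$ of its original. For the relations (21)–(24), each argument of $g$ in (27) is thus within $7N\tau$ of the corresponding difference of original variables. In particular,
$$|C-\mu|\le8N\tau,\qquad|X_j+\overline X_j-2C|\le15N\tau .$$
Put $s_j:=X_j-\mu$. Then $|\overline X_j-(\mu-s_j)|\le31N\tau$. For (23) and (24), the arguments in (27) that belong to $X_j$ and $\overline X_j$ are therefore within $38N\tau$ of $\mu+s_j$ and $\mu-s_j$, respectively.

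If $|s_j|\le r'$, then (23), (26) and (27) give $|d(s_j)-d(r)|\le3c_0/5$, contradicting (19). Declare the $j$th Boolean variable true if $s_j>r'$, and false if $s_j<-r'$.

By monotonicity and (26), a false literal contributes at most $g(\mu-r')+c_0/5$ to the sum in (27). By (20), the sum for a clause with three false literals would lie at least $2c_0/5>\zeta$ below the interval in (24). Hence every clause is satisfied. □

### C. Proof of Proposition 3

(a) Since $g$ is continuous and not affine on $[0,\phi]$, there are a rational $\mu$ and an $r_0>0$ with $[\mu-r_0,\mu+r_0]\subseteq[0,\phi]$ and $d(r_0)\ne0$. Let $r_1$ be the least positive number with $|d(r_1)|=|d(r_0)|$. Since $d$ is even and $d(0)=0$, we have $|d(s)|<|d(r_1)|$ for $|s|<r_1$.

Choose a rational $r'\in(0,r_1)$ so close to $r_1$ that $3g(\mu-r')<g(\mu+r_1)+2g(\mu-r_1)$. By continuity, (19) and (20) hold for some $c_0>0$ and some rational $r\in(r',r_1]$ close to $r_1$. These constants do not depend on the formula.

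Condition (26) holds when $\tau$ is a small constant multiple of $1/N$. Since $a<1$, we can choose $k$ polynomial in $N$ with $k\tau\ge\phi+(5Nk)^a$. An admissible $u$ with $\operatorname{ov}(u)\le n^a$ then has all drops at most $k\tau$ in absolute value. Lemma 6 completes the reduction.

(b) Fix an integer $t$ with $t>a(2+3t)$. The number $N$ does not depend on the numerical parameters, and we may assume that it is large. Take
$$Y=N^{-t},\qquad\mu=r=Y/2,\qquad r'=Y/4.$$
For $|s|\le r'$,
$$d(s)-d(r)\ge2\sin(Y/2)\big(\cos(Y/4)-\cos(Y/2)\big)=\big(3/32+o(1)\big)Y^3 .$$
Also, $\sin Y-3\sin(Y/4)=(1/4+o(1))Y$. Thus, (19) and (20) hold with $c_0=Y^3/20$.

Since $g$ is 1-Lipschitz, (26) holds with $\tau=c_0/(190N)$. Take $k=\lceil2/\tau\rceil$, so that $k\tau>\pi/2$. Then $n=O(N^{2+3t})$, and $\phi\le2N^{-t}\le n^{-a}$ for large $N$. Lemma 6 again applies.

(c) Choose rational $\mu,r>0$ such that $g''$ is continuous and nonzero on $[\mu-2r,\mu+2r]\subset(0,\infty)$, and a rational $Y\ge g(\mu+r)$. Let $b_1,b_2,\dots$ be the positive integers of an instance of PARTITION, with sum $S$. Use (21)–(23), the relations $g(X_j-C)\in[-g(r),g(r)]$, and the weighted relation
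$$\sum_jb_j\,g(X_j-O)=\frac S2\big(g(\mu+r)+g(\mu-r)\big). \tag{28}$$

Build the network without planarization, with $k=1$ and $\sigma=\varepsilon=2^{-t}$. Give weight $b_j$ to the edge from $X_j$ to the node of (28), and lower the flow limit of each sensing edge to $\sigma\gamma_e$. Deleting $O$, $C$ and the node of (28) leaves an isolated node and disjoint four-cycles, each with one pendant node. The treewidth is therefore at most five.

An equal partition gives a solution with $X_j=\mu\pm r$, so P1 is feasible as in Lemma 6.

Conversely, let $u$ be admissible with $\operatorname{ov}(u)\le\varepsilon$. All drops are bounded by a constant, and those of the sensing edges are at most $h(\sigma)+\varepsilon$ in absolute value. By (4) and the balance equations, the nodal variables satisfy every relation up to an error $2^{-\Omega(t)}$, multiplied by $S$ in the case of (28). With $s_j:=X_j-O-\mu$, a further use of (4) gives
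$$|s_j|\le r+2^{-\Omega(t)},\qquad|d(s_j)-d(r)|\le2^{-\Omega(t)} .$$

On $(0,2r]$, the derivative $d'(s)=g'(\mu+s)-g'(\mu-s)$ has constant sign, and its modulus is at least a constant times $s$. Hence $\big||s_j|-r\big|\le2^{-\Omega(t)}$. By (28), the integer $\sum_jb_j\operatorname{sgn}(s_j)$ has modulus at most $S2^{-\Omega(t)}$. It is therefore zero for a suitable $t=O(1+\log S)$.

Thus, an algorithm with the guarantee of Proposition 2 returns a vector exactly when an equal partition exists. □

**Corollary 3.** Suppose that P ≠ NP and that Assumptions 1 and 2 hold. Fix $g$ and a common limit as in Proposition 3(a), and fix a rational $\varepsilon\in(0,1)$. On a minor-closed class of graphs, the guarantee of Proposition 2 can be achieved in polynomial time if and only if the class has bounded treewidth.

*Proof.* Sufficiency follows from Proposition 2. A minor-closed class that omits some planar graph has bounded treewidth [25]. A minor-closed class of unbounded treewidth therefore contains all planar graphs, and Proposition 3(a) applies. □

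## VI. Concluding Remarks

We replaced the non-binding hypothesis of the entropy-like penalty method by explicit overload bounds. One convex problem gives overload at most $2\omega L$ on every network. Under Assumptions 1 and 2, and for bounded $Y$, any positive overload can be reached in polynomial time once a decomposition of bounded width is given. For nonlinear laws satisfying Assumption 1, and unless P = NP, the exponent of the first bound is optimal, and the second result extends to no minor-closed class of unbounded treewidth. We have not determined whether the exponent of $n$ in Proposition 2 can be made independent of the width.
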